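# A Short Proof of Quadratic Convergence for the DC Proximal Newton Algorithm in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yang, Ge, Haupt, Zhang and Zhao (2017) analyzed a DC proximal Newton algorithm for capped $\ell_1$ regularized learning. Their main results say that the iterates stay sparse, that each convex stage converges quadratically, and that the estimation error contracts from stage to stage. We give a short, self-contained proof based on one lemma, in which we minimize over a sparse ball and show that neither of its two constraints is active. This lemma controls the exact minimizers, the Newton steps and the approximate KKT points alike. It also lowers the required sparsity level from order $\kappa^2s^*$ to order $\kappa s^*$, where $\kappa$ is the sparse condition number. The printed statements need three corrections: two hypotheses that the original paper uses elsewhere must be included, and one threshold must be enlarged by a constant factor. We give a counterexample to each uncorrected statement.

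## 1 Introduction

Suppose that a parameter $\theta^*\in\mathbb R^d$ with $s^*\ge1$ nonzero entries is to be estimated from $n\ll d$ observations. Let $\mathcal L$ be a convex, twice continuously differentiable loss. The leading example is the generalized linear model (GLM), where $\mathcal L(\theta)=\frac1n\sum_i[\psi(X_i^\top\theta)-Y_iX_i^\top\theta]$. The capped $\ell_1$ penalty reduces the bias of $\ell_1$ regularization, at the price of a nonconvex problem:

$$\min_{\theta\in\mathbb R^d}\ \mathcal L(\theta)+\lambda\sum_{j=1}^d\min\{|\theta_j|,\beta\lambda\}.\tag{1.1}$$

Li et al. (2017) replace (1.1) by a sequence of weighted $\ell_1$ problems, following difference of convex (DC) programming, and solve each by proximal Newton steps. Their main results, Theorems 3.3 and 3.5, are our subject.

**Related Work:** Multistage relaxation and its error contraction go back to Zhang (2010). Fan et al. (2018) treat inexact stages and local curvature conditions. Lee et al. (2014) prove quadratic convergence of proximal Newton for strongly convex losses, and Lee and Wright (2026) study damped variants under error bounds. The analysis closest to Li et al. (2017) is that of Li et al. (2016) for the square-root Lasso.

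Counting large gradient entries through an upper sparse eigenvalue is a familiar way to prove sparsity (Zhang and Huang, 2008; Belloni and Chernozhukov, 2013), and Li et al. (2017) use it too. Foucart (2022) combines such a count with a null space property to treat Lasso-type problems. We combine it with an observation used by Beck and Eldar (2013): a minimizer under an inactive cardinality constraint is stationary in every coordinate.

**Motivation:** The difficult step is to show that a Newton update is sparse. The count requires an error bound, while the error bound requires curvature, which is assumed only in sparse directions. Li et al. (2017) go through an $\ell_1$ cone, a comparison of sparse and restricted eigenvalues, and estimates imported from Fan et al. (2018). Their argument occupies fifteen lemmas.

**Our Contribution:** We impose sparsity and proximity to $\theta^*$ as constraints, so that curvature is available from the start. One inequality shows that the distance constraint is inactive, and a second shows the same for the sparsity constraint. The resulting lemma is applied to three functions:

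1. The loss, which gives a unique sparse minimizer in each stage.
2. The loss minus a small linear function, which covers every point that passes the stopping test.
3. The quadratic model, which shows that Newton steps preserve the sparse ball.

The rest is classical Newton analysis and the recursion of Zhang (2010), both proved in full below. We need no restricted eigenvalues and no external estimation bound.

**Organization:** Section 2 recalls the algorithm, and Section 3 states the results. Section 4 compares them with the printed statements. Section 5 contains the proofs, and Appendix A the counterexamples.

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_H^2=v^\top Hv$, and $\|v\|_0$ for the number of nonzero entries. The complement of an index set $J$ is $J_\perp$, and $\mathcal S=\operatorname{supp}(\theta^*)$. A *sparse ball* is a set
$$\mathcal B(a,m)=\{\theta:\ \|\theta-\theta^*\|\le a,\ \|\theta_{\mathcal S_\perp}\|_0\le m\}.$$

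## 2 DC Proximal Newton Algorithm

For weights $w\in\{0,\lambda\}^d$, define
$$h_w(\theta)=\sum_jw_j|\theta_j|,\qquad \mathcal F_w=\mathcal L+h_w,\qquad \omega_w(\theta)=\min_{\xi\in\partial h_w(\theta)}\|\nabla\mathcal L(\theta)+\xi\|_\infty .$$

**(I) Multistage relaxation.** Stage $K$ works on $\mathcal F_{w^{\{K\}}}$, starting from $\theta^{(0)}=\widehat\theta^{\{K-1\}}$. Its output $\widehat\theta^{\{K\}}$ is the first iterate $\theta^{(t)}$, $t\ge1$, with $\omega_{w^{\{K\}}}(\theta^{(t)})\le\varepsilon$. For $K\ge2$, the weights are
$$w_j^{\{K\}}=\lambda\,\mathbb 1\big(|\widehat\theta_j^{\{K-1\}}|\le\beta\lambda\big).$$

**(II) Warm initialization.** In stage 1 all weights equal $\lambda$, and the starting point is arbitrary.

**(III) Proximal Newton steps.** At $x=\theta^{(t)}$, form the model
$$q_x(\theta)=\mathcal L(x)+\nabla\mathcal L(x)^\top(\theta-x)+\tfrac12\|\theta-x\|^2_{\nabla^2\mathcal L(x)}.$$
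Let $y$ minimize $q_x+h_w$, and put
$$\Delta=y-x,\qquad \gamma=\nabla\mathcal L(x)^\top\Delta+h_w(y)-h_w(x),\qquad\theta^{(t+1)}=x+\eta_t\Delta .$$
Fix $\mu\in(0,1)$ and $\alpha\in(0,\frac12)$. In stage 1, $\eta_t$ is the first of $1,\mu,\mu^2,\dots$ to pass the Armijo test
$$\mathcal F_w(x+\eta\Delta)\le\mathcal F_w(x)+\alpha\eta\gamma.\tag{2.1}$$
Later stages take $\eta_t=1$.

## 3 Computational and Statistical Theories

The first four assumptions are those of Li et al. (2017), in slightly weaker form and with explicit constants. They involve positive numbers $\rho^-,\rho^+,L$ and an integer $\widetilde s$. Set
$$\kappa=\rho^+/\rho^-,\qquad R=\rho^-/(2L).$$

**Assumption 1 (Sparse eigenvalues).** We have $\widetilde s\ge129\kappa s^*$, and for every $\theta\in\mathcal B(R,\widetilde s)$ the matrix $H=\nabla^2\mathcal L(\theta)$ satisfies
$$\rho^-\|v\|^2\le\|v\|_H^2\le\rho^+\|v\|^2\quad\text{whenever }\|v\|_0\le s^*+2\widetilde s.\tag{3.1}$$

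**Assumption 2 (Restricted Hessian smoothness).** For $\theta,\theta'\in\mathcal B(R,\widetilde s)$ and unit vectors $v$ supported in $\operatorname{supp}(\theta)\cup\operatorname{supp}(\theta')$,
$$v^\top\big(\nabla^2\mathcal L(\theta')-\nabla^2\mathcal L(\theta)\big)v\le L\|\theta'-\theta\|.$$

**Assumption 3.** We have $\lambda\ge4\|\nabla\mathcal L(\theta^*)\|_\infty$ and $\lambda\sqrt{s^*}\le C_2R\rho^-$, where $C_2=\min\{\frac16,\,1-2\alpha,\,\frac1{13R}\}$.

**Assumption 4.** We have $0<\varepsilon\le\lambda/8$.

The next two conditions are missing from the original theorem statements. Section 4 explains where they enter that paper and why they cannot simply be dropped.

**Assumption 5.** As $x$ ranges over any compact set, the functions $q_x$ have a common lower bound.

**Assumption 6.** We have $\beta\ge3/\rho^-$.

### 3.1 Computational Theory

Our iteration count is
$$N=\Big\lfloor\log_2\log_2\frac{39\lambda\sqrt{s^*}}{\varepsilon}\Big\rfloor\ \le\ \log_2\log_2\frac{3\rho^+}{\varepsilon}.$$
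The right side is the count of Li et al. (2017). This comparison is the only use of the term $1/(13R)$ in $C_2$.

**Theorem 3.1 (Warm initialization).** *Under Assumptions 1–5, let $w=w^{\{1\}}$. Then $\mathcal F_w$ has a unique minimizer $\overline\theta^{\{1\}}$. It lies in $\mathcal B(R,\widetilde s)$ and satisfies $\omega_w(\overline\theta^{\{1\}})=0$. The iteration is well defined. If it is continued indefinitely, there is $T<\infty$ such that for all $t\ge T$,*
$$\theta^{(t)}\in\mathcal B(R,\widetilde s),\qquad \mathcal F_w(\theta^{(t)})\le\mathcal F_w(\theta^*)+\frac{15\lambda^2s^*}{4\rho^-},\qquad\eta_t=1,$$
$$\|\theta^{(t+1)}-\overline\theta^{\{1\}}\|\le\frac{L}{2\rho^-}\|\theta^{(t)}-\overline\theta^{\{1\}}\|^2 .$$
*The stage stops within $T+N$ iterations. Even if it stops before time $T$, its output satisfies*
$$\|\widehat\theta^{\{1\}}_{\mathcal S_\perp}\|_0\le\widetilde s,\qquad\omega_w(\widehat\theta^{\{1\}})\le\varepsilon,\qquad\|\widehat\theta^{\{1\}}-\theta^*\|\le3\lambda\sqrt{s^*}/\rho^-.$$

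In later stages, convergence is quadratic from the first step. Let the number of weak signals be
$$s'=\#\{j\in\mathcal S:\ |\theta_j^*|\le(\beta+2/\rho^-)\lambda\}.$$

**Theorem 3.2 (Stage $K\ge2$).** *Under Assumptions 1–6, let $K\ge2$ and $w=w^{\{K\}}$. Then $\mathcal F_w$ has a unique minimizer $\overline\theta^{\{K\}}$. It lies in $\mathcal B(R,\widetilde s)$ and satisfies $\omega_w(\overline\theta^{\{K\}})=0$. For every $t\ge0$, the unit step passes (2.1),*
$$\theta^{(t)}\in\mathcal B(R,\widetilde s),\qquad\|\theta^{(t+1)}-\overline\theta^{\{K\}}\|\le\frac L{2\rho^-}\|\theta^{(t)}-\overline\theta^{\{K\}}\|^2,$$
*and $\mathcal F_w(\theta^{(t+1)})<\mathcal F_w(\theta^{(t)})$ unless $\theta^{(t)}=\overline\theta^{\{K\}}$. The stage stops within $N$ iterations. Its output satisfies $\|\widehat\theta^{\{K\}}_{\mathcal S_\perp}\|_0\le\widetilde s$, $\omega_w(\widehat\theta^{\{K\}})\le\varepsilon$, and*
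$$\|\widehat\theta^{\{K\}}-\theta^*\|\le\frac8{3\rho^-}\Big(\|\nabla\mathcal L(\theta^*)_{\mathcal S}\|+\lambda\sqrt{s'}+\varepsilon\sqrt{s^*}\Big)+\Big(\frac58\Big)^{K-1}\|\widehat\theta^{\{1\}}-\theta^*\|.\tag{3.2}$$

### 3.2 Statistical Theory

Both theorems are deterministic, and we do not revisit the verification of their assumptions for random designs. Suppose that the assumptions hold with probability tending to one, with $1/\rho^-=O(1)$, $\lambda\asymp\sqrt{\log d/n}$ and $\varepsilon\asymp n^{-1/2}$. Suppose also that the entries of $\nabla\mathcal L(\theta^*)$ have second moments $O(1/n)$, uniformly. Markov's inequality and (3.2) then give, after $O(\log\log d)$ stages, an error of
$$O_P\big(\sqrt{s^*/n}+\sqrt{s'\log d/n}\big).$$

## 4 Discussions

Theorems 3.1 and 3.2 correspond to Theorems 3.3 and 3.5 of Li et al. (2017). They improve $\kappa^2$ to $\kappa$ in Assumption 1, the first-stage error constant from $18$ to $3$, and the contraction factor from $0.7$ to $5/8$.

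### 4.1 Three corrections

**(1) The first stage must be well defined.** Under Assumptions 1–4 alone, a Newton subproblem can have no minimizer (Example A.1). The original global convergence proof, in its Appendix F, adds two conditions: $\nabla\mathcal L$ lies in the range of $\nabla^2\mathcal L$, and
$$\tfrac{d}{d\tau}\nabla^2\mathcal L(\theta+\tau v)\big|_{\tau=0}\preceq C\|v\|_{\nabla^2\mathcal L(\theta)}\nabla^2\mathcal L(\theta).$$
These imply Assumption 5. Indeed, by Grönwall's inequality the kernel of the Hessian is constant, so its pseudoinverse is continuous. Hence so is
$$\inf q_x=\mathcal L(x)-\tfrac12\nabla\mathcal L(x)^\top\nabla^2\mathcal L(x)^\dagger\nabla\mathcal L(x).$$
Assumption 5 also holds for every GLM with $\psi''>0$, since completing squares gives
$$q_x\ge\mathcal L(x)-\frac1{2n}\sum_i\frac{(Y_i-\psi'(X_i^\top x))^2}{\psi''(X_i^\top x)}.$$
We use it only to know that the first-stage points $y$ exist and stay bounded.

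**(2) The cap cannot be arbitrarily small.** The original Theorem 3.5 allows any $\beta>0$, but for small $\beta$ the output can become fully dense (Example A.2). Assumption 6 is the deterministic counterpart of the choice $\beta=C_5/c_{\min}$ in the original Theorem 3.7.

**(3) The weak signal threshold needs a margin.** The printed version of (3.2) counts signals up to $\beta\lambda$. It is false with that threshold, and with any threshold below $(\beta+1/\rho^-)\lambda$ (Example A.3). Our threshold $(\beta+2/\rho^-)\lambda$ is at most $\frac53\beta\lambda$, and its margin is optimal within a factor of two.

### 4.2 Two conventions

We read the logarithms in the original iteration count to base two, as in its derivation.

The original Assumption 2 is printed with $\|\theta'-\theta\|^2$, but is described and used as a Lipschitz condition. Our proof covers the literal reading too. In that case the Hessian blocks used for (5.1) below are constant, and (5.1) is trivial.

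## 5 Proofs of Main Results

Throughout, put
$$r=3\lambda\sqrt{s^*}/\rho^-,\qquad k=\lfloor\widetilde s/3\rfloor,\qquad\mathcal D=\mathcal B(r,k).$$
Then $r\le3C_2R\le R/2$ and $k\ge42\kappa s^*$. The set $\mathcal D$ is compact, lies in $\mathcal B(R,\widetilde s)$, and contains the segment from $\theta^*$ to each of its points.

Call $w$ *admissible* if the set $E=\mathcal S\cup\{j:w_j=0\}$ has at most $2s^*$ elements. We record two standard facts.

*Taylor bounds.* If $x,y\in\mathcal D$ and $|J\setminus\mathcal S|\le k$, then
$$\|(\nabla\mathcal L(y)-\nabla q_x(y))_J\|\le\tfrac L2\|y-x\|^2,\qquad\mathcal L(y)-q_x(y)\le\tfrac L6\|y-x\|^3.\tag{5.1}$$
To see this, let $U=\mathcal S\cup J\cup\operatorname{supp}(x)\cup\operatorname{supp}(y)$, so that $|U\setminus\mathcal S|\le\widetilde s$. By Assumption 2, the block $(\nabla^2\mathcal L)_{UU}$ is $L$-Lipschitz on the points of $\mathcal B(R,\widetilde s)$ with support exactly $U$. By continuity, the same holds on those with support inside $U$. Now integrate along $[x,y]$.

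*Optimality conditions.* Let $f$ be convex and differentiable, and let $g=\nabla f(u)$. The point $u$ minimizes $f+h_w$ locally along coordinate $j$ exactly when
$$|g_j|\le w_j\quad\text{and}\quad g_ju_j=-w_j|u_j|.\tag{5.2}$$
If this holds for all $j$, then for every $\theta$,
$$g^\top(\theta-u)+h_w(\theta)-h_w(u)\ \ge\ \sum_j(w_j-|g_j|)|\theta_j|\ \ge\ 0,\tag{5.3}$$
so $u$ is a global minimizer. For a Newton step, take $f=q_x$, $u=y$ and $\theta=x$. With $H=\nabla^2\mathcal L(x)$ and $g=\nabla\mathcal L(x)+H\Delta$, this gives
$$-\gamma\ \ge\ \|\Delta\|_H^2+\sum_j(w_j-|g_j|)|x_j|\ \ge\ \|\Delta\|_H^2.\tag{5.4}$$

### 5.1 The Key Lemma and Its Consequences

Assumptions 1–4 are in force in this subsection, and $w$ is admissible.

**Lemma 5.1 (Inactive constraints).** *Let $f$ be convex and $C^2$ on $\mathbb R^d$, with Hessian satisfying (3.1) on $\mathcal D$. Suppose that $\nabla f(\theta^*)=z+e$, where*
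$$\|z\|_\infty\le\tfrac38\lambda,\qquad\|e_J\|\le\delta\le\lambda\sqrt{s^*}\quad\text{whenever }|J\setminus\mathcal S|\le k.$$
*Then $f+h_w$ has a unique minimizer $u$ over $\mathbb R^d$, and*
$$\rho^-\|u-\theta^*\|\le b:=\|z_E\|+\|w_{\mathcal S}\|+\delta<\rho^-r.$$
*The set $W=E\cup\{j:|\nabla_jf(u)|\ge\lambda\}$ contains $\operatorname{supp}(u)$ and satisfies $|W\setminus\mathcal S|<k$. In particular, $u\in\mathcal D$.*

*Proof.* Note that $b\le(\frac38\sqrt2+2)\lambda\sqrt{s^*}<3\lambda\sqrt{s^*}=\rho^-r$. Let $u$ minimize $f+h_w$ **over $\mathcal D$**. Put $v=u-\theta^*$ and $G=\int_0^1\nabla^2f(\theta^*+\tau v)\,d\tau$. Then $G$ is positive semidefinite and satisfies (3.1), and
$$g:=\nabla f(u)=z+e+Gv.$$

*The distance constraint is inactive.* Moving from $u$ toward $\theta^*$ is feasible, and $h_w$ is convex. Therefore
$$g^\top v\le h_w(\theta^*)-h_w(u)\le\|w_{\mathcal S}\|\|v\|-\lambda\|v_{E_\perp}\|_1.$$
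Also $-(z+e)^\top v\le(\|z_E\|+\delta)\|v\|+\lambda\|v_{E_\perp}\|_1$. Adding these, and using that $v$ is sparse, gives
$$\rho^-\|v\|^2\le\|v\|_G^2\le b\|v\|.$$
Hence $\|v\|\le b/\rho^-<r$ and $\|v\|_G\le3\lambda\sqrt{s^*/\rho^-}$.

*Few gradient entries are large.* Let $I$ be any set of at most $k$ indices with $|g_j|\ge\lambda$. Let $\sigma$ equal $\operatorname{sign}(g)$ on $I$ and zero elsewhere. By Cauchy–Schwarz,
$$\lambda|I|\le\sigma^\top z+\sigma^\top e+\|\sigma\|_G\|v\|_G\le\tfrac38\lambda|I|+\lambda\sqrt{s^*|I|}+3\lambda\sqrt{\kappa s^*|I|}.$$
Thus $|I|\le(32/5)^2\kappa s^*<41\kappa s^*<k$. No such $I$ has size $k$, so the bound applies to the whole set $\{j:|g_j|\ge\lambda\}$. Consequently
$$|W\setminus\mathcal S|<s^*+41\kappa s^*\le k.$$

*The sparsity constraint is inactive.* A small change in a nonzero coordinate of $u$ stays in $\mathcal D$. So (5.2) holds on $\operatorname{supp}(u)$, which forces $\operatorname{supp}(u)\subseteq W$. Then $u$ has fewer than $k$ nonzero entries outside $\mathcal S$, and a small change in *any* one coordinate stays in $\mathcal D$. So (5.2) holds for all $j$, and $u$ is a global minimizer.

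*Uniqueness.* If $u'$ is also a minimizer, (5.3) gives
$$0\ge\big[f(u')-f(u)-g^\top(u'-u)\big]+\sum_j(w_j-|g_j|)|u_j'|.$$
Both terms are nonnegative, so both vanish. The second gives $\operatorname{supp}(u')\subseteq W$. The first makes $f$ affine on $[u,u']$, so $\|u'-u\|_{\nabla^2f(u)}=0$. By (3.1), $u'=u$. ∎

**Lemma 5.2 (Exact and approximate minimizers).** *The function $\mathcal F_w$ has a unique minimizer $\overline\theta$, which lies in $\mathcal D$. Every $\theta\in\mathbb R^d$ with $\omega_w(\theta)\le\varepsilon$ also lies in $\mathcal D$, and*
$$\rho^-\|\theta-\theta^*\|\le\|\nabla\mathcal L(\theta^*)_{\mathcal S}\|+\varepsilon\sqrt{s^*}+\tfrac38\lambda\sqrt{|E\setminus\mathcal S|}+\|w_{\mathcal S}\|.\tag{5.5}$$

*Proof.* For the first claim, apply Lemma 5.1 with $f=\mathcal L$, $e=0$ and $\delta=0$.

For the second, choose $p\in\partial\mathcal F_w(\theta)$ with $\|p\|_\infty\le\varepsilon$. Then $\theta$ exactly minimizes $f+h_w$ for $f(u)=\mathcal L(u)-p^\top u$. Apply Lemma 5.1 with $e=0$, $\delta=0$ and $z=\nabla\mathcal L(\theta^*)-p$, noting that $\|z\|_\infty\le\lambda/4+\lambda/8$. Splitting $z_E$ over $\mathcal S$ and $E\setminus\mathcal S$ gives (5.5). ∎

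In the next lemma, the estimates that follow invariance are the classical ones (Lee et al., 2014).

**Lemma 5.3 (Newton steps).** *If $x\in\mathcal D$, then $q_x+h_w$ has a unique minimizer $y$, and*
$$y\in\mathcal D,\qquad\|y-\overline\theta\|\le\frac L{2\rho^-}\|x-\overline\theta\|^2,\qquad\mathcal F_w(y)\le\mathcal F_w(x)+\alpha\gamma,$$
*with $\gamma<0$ unless $x=\overline\theta$. After $N$ such steps, $\omega_w\le\varepsilon$.*

*Proof. Invariance.* Apply Lemma 5.1 to $f=q_x$, with $z=\nabla\mathcal L(\theta^*)$ and $e=\nabla q_x(\theta^*)-\nabla\mathcal L(\theta^*)$. By (5.1), we may take $\delta=Lr^2/2\le\rho^-r/8<\lambda\sqrt{s^*}$. So $y$ exists, is unique, and lies in $\mathcal D$.

*Quadratic rate.* Add (5.3) for $(f,u,\theta)=(q_x,y,\overline\theta)$ and for $(\mathcal L,\overline\theta,y)$. This gives $(y-\overline\theta)^\top(\nabla q_x(y)-\nabla\mathcal L(\overline\theta))\le0$. With $H=\nabla^2\mathcal L(x)$, it follows from (3.1) and (5.1) that
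$$\rho^-\|y-\overline\theta\|^2\le\|y-\overline\theta\|_H^2\le(y-\overline\theta)^\top\big(\nabla\mathcal L(\overline\theta)-\nabla q_x(\overline\theta)\big)\le\tfrac L2\|y-\overline\theta\|\,\|x-\overline\theta\|^2.$$

*Descent.* Since $\|\Delta\|\le2r\le6C_2R$, we have $\frac L6\|\Delta\|^3\le\frac{C_2}2\|\Delta\|_H^2$. By (5.1) and (5.4),
$$\mathcal F_w(y)-\mathcal F_w(x)\le\gamma+\tfrac{1+C_2}2\|\Delta\|_H^2\le\tfrac{1-C_2}2\gamma\le\alpha\gamma.$$
If $\gamma=0$, then $\Delta=0$ by (5.4) and (3.1). In that case $x$ satisfies (5.2) for $\mathcal L$, so $x=\overline\theta$.

*Iteration count.* Let $x_0=x,x_1,\dots$ be the iterates, and put $a_t=\|x_t-\overline\theta\|/(4R)$. Then $a_{t+1}\le a_t^2$ and $a_0\le r/(2R)\le\frac14$. Hence $\|x_{t+1}-x_t\|\le5Ra_t$.

For $t\ge1$ we have $-\nabla q_{x_{t-1}}(x_t)\in\partial h_w(x_t)$. Applying (5.1) to singletons $J$ therefore gives
$$\omega_w(x_t)\le\tfrac L2(5Ra_{t-1})^2\le\tfrac{25}4\rho^-R\,a_0^{2^t}\le25\rho^-R\,a_0\,4^{-2^t}\le39\lambda\sqrt{s^*}\,2^{-2^{t+1}}.$$
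This is at most $\varepsilon$ for $t=N$, and $N\ge1$ by Assumption 4. ∎

### 5.2 Proof of Theorem 3.1

The weights are admissible, with $E=\mathcal S$. Write $\mathcal F=\mathcal F_w$, $x_t=\theta^{(t)}$ and $H_t=\nabla^2\mathcal L(x_t)$. Let $y_t,\Delta_t,\gamma_t$ be the quantities of step $t$.

Lemma 5.2 gives the claims about the minimizer $\overline\theta$ and the output. It remains to show that the iteration is well defined and reaches $\mathcal D$. From then on Lemma 5.3 applies, and the objective bound eventually holds because $\mathcal F(x_t)\to\mathcal F(\overline\theta)\le\mathcal F(\theta^*)$. We may assume that no iterate equals $\overline\theta$, since $\overline\theta\in\mathcal D$.

*Convergence.* Since $\mathcal F$ is convex with a unique minimizer, the set $\{\mathcal F\le\mathcal F(x_0)\}$ is compact. For $x$ in this set, Assumption 5 gives $q_x\ge-B$ for some constant $B$. So the subproblem has minimizers, and each satisfies $\lambda\|y\|_1\le\mathcal F(x_0)+B$.

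Take a closed ball containing all these $x$ and $y$. Let $M>0$ bound its squared diameter times the largest Hessian norm on it. For $\eta,\tau\in[0,1]$,
$$\mathcal F(x_t+\eta\Delta_t)\le\mathcal F(x_t)+\eta\gamma_t+\tfrac M2\eta^2,\qquad\gamma_t\le-\tau\big(\mathcal F(x_t)-\mathcal F(\overline\theta)\big)+\tfrac M2\tau^2.\tag{5.6}$$
The first inequality follows from Taylor's theorem and convexity of $h_w$. For the second, note that $\gamma_t\le\min(q_{x_t}+h_w)-\mathcal F(x_t)$, evaluate the model at $x_t+\tau(\overline\theta-x_t)$, and use convexity.

The second inequality shows that $\gamma_t<0$. By the first, the line search ends with $\eta_t\ge\min\{1,\mu|\gamma_t|/M\}$. The guaranteed decreases $\alpha\eta_t|\gamma_t|$ are summable, so $\gamma_t\to0$. Since $\tau$ is arbitrary, (5.6) yields $\mathcal F(x_t)\to\mathcal F(\overline\theta)$, and hence $x_t\to\overline\theta$.

*Sparse trial points.* Let $W$ be the set of Lemma 5.1 for $f=\mathcal L$, and let $P$ be the coordinate projection onto $W_\perp$. By (5.4), $\|H_t\Delta_t\|^2\le\|H_t\||\gamma_t|\to0$. Thus
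$$g_t:=\nabla\mathcal L(x_t)+H_t\Delta_t\to\nabla\mathcal L(\overline\theta).$$
So there is $c>0$ such that $|g_{t,j}|\le\lambda-c$ for all $j\notin W$ and all large $t$. By (5.2), $y_t$ is then supported in $W$, and $P\Delta_t=-Px_t\to0$.

*Unit steps.* The matrix $\nabla^2\mathcal L(\overline\theta)+P$ is positive definite, since a nonzero null vector would be supported in $W$ and violate (3.1). Hence, for some $c'>0$ and all large $t$, (5.4) gives
$$|\gamma_t|\ge\|\Delta_t\|_{H_t}^2+c\|P\Delta_t\|_1\ge\Delta_t^\top(H_t+P)\Delta_t\ge c'\|\Delta_t\|^2.$$
In particular, $\Delta_t\to0$. Continuity of the Hessian now gives, for large $t$,
$$\mathcal F(y_t)-\mathcal F(x_t)=\gamma_t+\tfrac12\|\Delta_t\|_{H_t}^2+o(\|\Delta_t\|^2)\le\tfrac12\gamma_t+o(|\gamma_t|)\le\alpha\gamma_t.$$
So $x_{t+1}=y_t$ is eventually supported in $W$. Since $x_t\to\overline\theta$ and $\|\overline\theta-\theta^*\|<r$, the iterates reach $\mathcal D$. ∎

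### 5.3 Proof of Theorem 3.2

Put $r_K=\|\widehat\theta^{\{K\}}-\theta^*\|$. Suppose that $\widehat\theta^{\{K-1\}}\in\mathcal D$, which holds for $K=2$ by Theorem 3.1 and Lemma 5.2. For $w=w^{\{K\}}$, each index in $E\setminus\mathcal S$ contributes more than $(\beta\lambda)^2$ to $r_{K-1}^2$. Hence
$$\lambda\sqrt{|E\setminus\mathcal S|}\le r_{K-1}/\beta\le\rho^-r_{K-1}/3\le\lambda\sqrt{s^*}.\tag{5.7}$$
So $w$ is admissible, and the stage starts in $\mathcal D$. Lemmas 5.2 and 5.3 give every claim except (3.2). They also give $\widehat\theta^{\{K\}}\in\mathcal D$, which continues the induction.

If $j\in\mathcal S$ and $w_j=\lambda$, then either $j$ is counted in $s'$, or $|\widehat\theta_j^{\{K-1\}}-\theta_j^*|>2\lambda/\rho^-$. Therefore
$$\|w_{\mathcal S}\|\le\lambda\sqrt{s'}+\rho^-r_{K-1}/2.$$
Inserting this and (5.7) into (5.5) yields
$$r_K\le\frac1{\rho^-}\Big(\|\nabla\mathcal L(\theta^*)_{\mathcal S}\|+\lambda\sqrt{s'}+\varepsilon\sqrt{s^*}\Big)+\Big(\frac18+\frac12\Big)r_{K-1}.$$
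Summing the geometric series proves (3.2). ∎

## A Counterexamples to the Uncorrected Statements

These examples play no part in the proofs. Take $\lambda\asymp\sqrt{\log d/n}$ and $\varepsilon\asymp n^{-1/2}$, as in the original paper. Each example satisfies the original Assumptions 1–4 once $d$ and $n/\log d$ are large. In the two quadratic examples, one Newton step solves each stage exactly.

To make a loss fail to be strongly convex, append $m\ge2(s^*+2\widetilde s)$ coordinates $u$ with loss $\|u\|^2-(\mathbf 1^\top u)^2/m$. This block has sparse eigenvalues in $[1,2]$, and its coordinates stay at zero.

**Example A.1 (No Newton step).** Let $\phi$ be even, convex and $C^2$, equal to $x^2/2$ on $[-1,1]$ and affine on $[2,\infty)$. Take
$$\mathcal L(\theta)=\sum_j\phi(\theta_j-\theta_j^*),\qquad\theta^*=(3,0,\dots,0),\qquad R=1.$$
At the starting point $0$, the model has slope at most $-1$ and no curvature in the first coordinate. For $\lambda<1$, the first subproblem is unbounded below.

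**Example A.2 (A small cap destroys sparsity).** Let $H$ be tridiagonal, with diagonal entries $2+\nu$ and adjacent entries $-1$. Its spectrum lies in $[\nu,4+\nu]$. By the Neumann series, the entries of $(H_{UU})^{-1}\mathbf 1$ are nonnegative and do not decrease when the index set $U$ grows.

For an interval $U$ of length $8$ and $\nu=0$, these entries are $j(9-j)/2$, so the last one is $4$. Fix $\nu>0$ small enough that the last entry exceeds $3$. Take $\mathcal S=\{1,\dots,8\}$ and
$$\mathcal L(\theta)=\tfrac12v^\top Hv-\tfrac\lambda4\mathbf 1^\top v,\qquad v=\theta-\theta^*.$$
There are finitely many weight vectors, and each stage minimizer has $\|v\|\le5\lambda\sqrt d/(4\nu)$. Choose the entries of $\theta^*_{\mathcal S}$ larger than this bound. Then choose $\beta\lambda$ below every nonzero magnitude in these minimizers.

Each later stage now leaves exactly the support of the previous output unpenalized. So $\mathcal L$ strictly decreases until the outputs become constant. The final output has support $U\supseteq\mathcal S$, with
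$$v_U=\tfrac\lambda4(H_{UU})^{-1}\mathbf 1,\qquad\|\nabla\mathcal L\|_\infty\le\lambda.$$
If $j$ were the first index outside $U$, then $\nabla_j\mathcal L\le-v_{j-1}-\lambda/4<-\lambda$, a contradiction. Thus all $d$ coordinates are nonzero, although $\widetilde s$ can be chosen independently of $d$.

**Example A.3 (The threshold).** For any $\beta>0$, take
$$\mathcal L(\theta)=\tfrac12\|\theta-\theta^*\|^2,\qquad\theta^*=((\beta+1)\lambda,0,\dots,0),$$
so that $\rho^-=1$. Every stage returns $(\beta\lambda,0,\dots,0)$, whose error is $\lambda$.

Any threshold below $(\beta+1)\lambda$ counts no weak signals, and $\nabla\mathcal L(\theta^*)=0$. Letting $K\to\infty$ in the printed bound would therefore give $\lambda\le C\varepsilon$ for a constant $C$. This fails for large $d$, since $\lambda/\varepsilon\asymp\sqrt{\log d}$.
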